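# The Singular Fluctuation of Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a singular statistical model, the parameter count in BIC and AIC is replaced by two different invariants, the learning coefficient $\lambda$ and the singular fluctuation $\nu$. For linear networks, $\lambda$ has been known since 2005 at depth two and since 2024 at any depth, while $\nu$ has remained undetermined. We determine it for every depth, all widths, every true rank and every inverse temperature $\beta$, with Gaussian inputs, noise and prior. Asymptotically, the posterior is a Gibbs algorithm that selects among regular linear models of dimension $2\lambda$, and $\beta(\nu-\lambda)$ is the symmetrized KL information between the selected model and the noise. Hence $\nu\ge\lambda$, and we identify all architectures with equality. For the others, $\nu$ increases strictly with $\beta$, and every warm posterior mean has smaller asymptotic risk than the Bayesian one. For wide networks with a bottleneck, we obtain $\nu$ in closed form.

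## 1 Introduction

For a regular model with $d$ parameters, the penalties of AIC and BIC are governed by the same number, $d/2$. Neural networks are not regular, because many parameters represent the same function and the Fisher information degenerates. Singular learning theory [1, 2] shows that the two penalties then separate. The log marginal likelihood carries a penalty $\lambda\log n$, while the generalization error of a posterior sample is $2\nu/n$.

The two invariants are understood very unequally. The learning coefficient is known for reduced rank regression [3] and for linear networks of any depth [4, 5]. To our knowledge, the singular fluctuation has not been determined even for reduced rank regression, and it is not known for this model which invariant is larger. This order decides whether tempering the posterior improves prediction.

We approach the problem through the Gibbs-based information criteria of Chen, Bu and Wornell [6]. They express the AIC penalty as a symmetrized KL information, using an identity of [7], and compute the marginal likelihood without a Laplace approximation. Their purpose is to study double descent in random feature models, but neither step requires regularity. We show that the marginal likelihood of a deep linear network is asymptotically the partition function of a second Gibbs algorithm, which acts on linear subspaces. The information identity for this second algorithm gives $\nu-\lambda$.

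Our results are as follows.

1. We find the limit of the prior near the true function. It is Lebesgue measure on a randomly rotated space of staircase matrices (Theorem 1).
2. We obtain an exact formula for $\nu(\beta)$, in which $\nu-\lambda$ is an information measure (Theorem 2).
3. We classify the networks with $\nu=\lambda$. For all others, $\nu(\beta)$ increases strictly from $\lambda$ to the coefficient of maximum likelihood (Theorem 3).
4. We evaluate the formula for wide networks with a bottleneck, where it has a phase transition in $\beta$ (Theorem 4).

**Related Work.** Watanabe [1, 2] introduced $\nu$ and expressed it through a Gaussian process on a resolution of singularities. Yamada and Watanabe [8] proved $\nu=\lambda$ for quasi-regular models. Watanabe and Amari [9] computed training and generalization errors for a network with one hidden unit and one output. Recent papers interpret the posterior fluctuation as a thermodynamic response [10] and study its higher-order corrections [11].

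For linear networks, $\lambda$ is due to Aoyagi and Watanabe [3] and Aoyagi [4]. Lehalleur and Rimányi [5] showed that $2\lambda$ is the codimension of the set of true parameters, and Lemma 2 below is closely related to their integer program. Our argument recovers $\lambda$, but that value is not new. The singular fluctuation also depends on the directions in which the posterior spreads, and finding these is our main task.

At depth two, the errors of maximum likelihood and variational Bayes were computed in [12] and [13]. Exact finite-sample formulas for deep linear networks appear in [14] for one output and, as Gaussian mixtures over Wishart matrices, in [15] for several outputs.

## 2 Preliminaries

Let $S=\{Z_i\}_{i=1}^n$ be an i.i.d. sample. For a loss $\ell$, the empirical and population risks are $L_E(w,S)=\frac1n\sum_i\ell(w,Z_i)$ and $L_P(w)=\mathbb E\,\ell(w,Z)$. Matrices carry the Frobenius norm and inner product, and $\Pi_T$ is the orthogonal projection onto a subspace $T$. We write $\mathrm{vol}_T$ for Lebesgue measure on $T$, normalized by $\int e^{-\|\theta\|^2/2}\,d\mathrm{vol}_T=1$.

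### 2.1 The Gibbs Algorithm and Its Information Criteria

For a prior $\pi$ and $\beta>0$, the Gibbs algorithm draws $W$ from

$$
P^*_{W|S}(dw)=\frac{e^{-n\beta L_E(w,S)}\pi(dw)}{m_\beta(S)},\qquad m_\beta(S)=\mathbb E_\pi\, e^{-n\beta L_E(W,S)}.
$$

With log-loss, $\beta=1$ gives the Bayesian posterior and the marginal likelihood. Let $\overline{\mathrm{gen}}=\mathbb E[L_P(W)-L_E(W,S)]$, and let

$$
I_{\rm SKL}(W;S)=\mathrm{KL}(P_{W,S}\|P_W\otimes P_S)+\mathrm{KL}(P_W\otimes P_S\|P_{W,S}).
$$

**Lemma 1** ([7]). *Let $P(dw|s)\propto e^{-F(w,s)}\pi(dw)$, with $F$ and the log normalizer integrable under the joint and product laws. Then*

$$
I_{\rm SKL}(W;S)=\mathbb E_{P_W\otimes P_S}F-\mathbb E_{P_{W,S}}F .
$$

*In particular, the Gibbs algorithm satisfies $I_{\rm SKL}(W;S)=n\beta\,\overline{\mathrm{gen}}$.*

The Gibbs-based AIC of [6] adds $I_{\rm SKL}(W;S)/(n\beta)$ to the empirical risk. The Gibbs-based BIC evaluates $-\frac1n\log m_1(S)$.

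### 2.2 The Singular Forms of AIC and BIC

For an analytic model with a true parameter $w_0$, under the conditions of [1, 2],

$$
-\log m_\beta(S)=n\beta L_E(w_0,S)+(\lambda+o_P(1))\log n,\qquad
\nu(\beta)=\lim_{n\to\infty}\frac n2\,\overline{\mathrm{gen}}. \tag{1}
$$

We take (1) as the definition of the two invariants and prove directly that they exist in our model. By Lemma 1, $2\beta\nu(\beta)=\lim_n I_{\rm SKL}(W;S)$.

## 3 Information Criteria for Deep Linear Networks

### 3.1 Deep Linear Model

The network has depth $L\ge2$ and widths $d_0,\dots,d_L$. Its parameter is $w=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$, and it computes $M(w)=W_L\cdots W_1$. Under $\pi$, all weights are i.i.d. $\mathcal N(0,1)$. The data are

$$
y_i=M_0x_i+\varepsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\quad \varepsilon_i\sim\mathcal N(0,I),
$$

with independent inputs and noise, $\Sigma\succ0$, and $M_0=M(w_0)$ of rank $r$. The loss is $\frac12\|y-M(w)x\|^2$, which is the log-loss up to a constant.

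Define the *excess widths* $e_l=d_l-r$, and let $k=\min_{0\le l\le L}e_l$. Choose orthonormal coordinates in which $M_0$ is supported on its upper left $r\times r$ block. We call the lower right $e_L\times e_0$ block of a matrix its *corner*. The matrices with zero corner form a space $\mathcal T_0$ of dimension $D_0=r(d_0+d_L-r)$.

Merge the $L$ lists $(e_l,e_l+1,e_l+2,\dots)$, $1\le l\le L$, into one sequence $\sigma_1\le\sigma_2\le\cdots$, keeping repetitions. Set

$$
h_i=\max\{\sigma_i-i+1,\,0\}\quad(1\le i\le e_0),\qquad |h|=\sum_ih_i,\qquad D=D_0+|h|.
$$

Since $\sigma_{i+1}\le\sigma_i+1$, we have $e_L\ge h_1\ge h_2\ge\cdots$. The *staircase space* $\mathcal F_h$ consists of the corners whose $i$th column vanishes below row $h_i$. For independent Haar matrices $U\in O(e_L)$ and $V\in O(e_0)$, put

$$
T^\circ=\mathcal T_0\oplus U\mathcal F_hV^\top .
$$

This is a random subspace of dimension $D$. For example, widths $(2,2,2)$ and $r=0$ give $h=(2,1)$. In that case $T^\circ=\{\theta:u^\top\theta v=0\}$ for independent uniform unit vectors $u,v$.

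### 3.2 Gibbs-based BIC

The marginal likelihood depends on the prior law of $M(W)$ near $M_0$. Let

$$
\omega(t)=\mathbb E_\pi\, e^{-t\|M(W)-M_0\|^2/2}.
$$

**Theorem 1** (proved in Appendix A). *As $t\to\infty$, we have $\omega(t)=t^{-D/2+o(1)}$. For every continuous $\psi$ with $|\psi(\theta)|\le Ce^{-\epsilon\|\theta\|^2}$ for some $C,\epsilon>0$,*

$$
\frac{\mathbb E_\pi\,\psi\big(\sqrt t\,(M(W)-M_0)\big)}{\omega(t)}\ \longrightarrow\ \mathbb E\int\psi\,d\mathrm{vol}_{T^\circ}.
$$

To account for the input covariance, let $\mathrm{jac}(T^\circ)$ be the Jacobian of $\theta\mapsto\theta\Sigma^{1/2}$ on $T^\circ$, and let $c_\Sigma=\mathbb E[1/\mathrm{jac}(T^\circ)]$. Reweight the law of $T^\circ$ by $1/(c_\Sigma\,\mathrm{jac}(T^\circ))$, and let $Q$ be the resulting law of $T=T^\circ\Sigma^{1/2}$. When $\Sigma=I$, this is the law of $T^\circ$. Define

$$
\Psi_\beta(G)=\int e^{\beta\|\Pi_TG\|^2/2}\,Q(dT).
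$$

For $n\ge d_0$, let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$ and $G_n=n^{-1/2}\sum_i\varepsilon_ix_i^\top\hat\Sigma^{-1/2}$. The matrix $G_n$ is standard Gaussian and independent of the inputs.

**Proposition 1** (proved in Appendix B). *For each $\beta>0$,*

$$
-\log m_\beta(S)=n\beta L_E(w_0,S)-\log\omega(n\beta)-\log\big(c_\Sigma\Psi_\beta(G_n)\big)+o_P(1).
$$

*In particular, $\lambda=D/2$.*

Up to a factor that does not depend on $T$, the quantity $e^{\beta\|\Pi_TG\|^2/2}$ is the marginal likelihood of the linear model $T$ under a flat prior. The network therefore behaves like a mixture of regular models, each with $2\lambda$ parameters.

### 3.3 Gibbs-based AIC

Let $G$ be a standard Gaussian $d_L\times d_0$ matrix. Select $T$ by the Gibbs algorithm whose partition function is $\Psi_\beta$:

$$
P(dT\,|\,G)=\frac{e^{\beta\|\Pi_TG\|^2/2}\,Q(dT)}{\Psi_\beta(G)}. \tag{2}
$$

**Theorem 2** (proved in Appendix B). *For each $\beta>0$, the singular fluctuation exists and equals*

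$$
\nu(\beta)=\frac12\,\mathbb E\|\Pi_TG\|^2=\frac{d}{d\beta}\,\mathbb E\log\Psi_\beta(G)=\lambda+\frac1\beta\,I_{\rm SKL}(T;G). \tag{3}
$$

*The expected excess risk of the posterior mean $\mathbb E[M(W)\mid S]$ is $\gamma(\beta)/n+o(1/n)$, where*

$$
\gamma(\beta)=\lambda+\Big(1-\frac1\beta\Big)\big(\nu(\beta)-\lambda\big). \tag{4}
$$

The AIC penalty $2\nu/n$ thus has two parts. The first, $2\lambda/n$, is the classical penalty for the selected model. The second is the cost of selecting that model with the same data. The form of (4) agrees with Watanabe's general expression for the Bayes generalization error [2].

Let $s_1\ge s_2\ge\cdots$ be the singular values of a standard Gaussian $e_L\times e_0$ matrix, and set

$$
\nu_{\rm ML}=\frac12\Big(D_0+\mathbb E\sum_{i\le k}s_i^2\Big).
$$

This is Fukumizu's coefficient for maximum likelihood under the rank constraint [12].

**Theorem 3** (proved in Appendix C). *Suppose that $\min_ld_l=r$, or that every hidden width is at least $d_0+d_L-r-1$. Then $\nu(\beta)=\gamma(\beta)=\lambda$ for all $\beta$.*

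*In every other case, $\nu$ is strictly increasing, with $\nu(0+)=\lambda$ and $\nu(\infty)=\nu_{\rm ML}$, and*

$$
\gamma(\beta)<\gamma(1)=\lambda<\gamma(\beta')\qquad\text{whenever }\ \beta<1<\beta'.
$$

## 4 AIC for Wide Networks with a Bottleneck

Formula (3) is a finite-dimensional integral. Random matrix theory evaluates it when one layer is narrow and the others are wide.

Let $\Sigma=I$, and consider networks indexed by $p\to\infty$. One hidden layer has fixed excess width $k\ge1$. Let $e_*$ be the smallest excess width among the other layers, including input and output. Assume

$$
e_0/p\to a,\qquad e_L/p\to b,\qquad e_*/p\to c,\qquad 0<c\le a,b<\infty .
$$

**Theorem 4** (proved in Appendix D). *Let $y=y(\beta)$ be the unique positive solution of*

$$
\beta=\begin{cases}\dfrac{y}{c+y}, & y\le\sqrt{ab},\\[3mm] \dfrac{(a+y)(b+y)}{(\sqrt a+\sqrt b)^2(c+y)}, & y\ge\sqrt{ab}.\end{cases} \tag{5}
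$$

*Then, as $p\to\infty$,*

$$
\frac{2\lambda-D_0}{kp}\to c,\qquad \frac{2\nu(\beta)-D_0}{kp}\to\frac y\beta,\qquad \frac{2\gamma(\beta)-D_0}{kp}\to\frac{\beta(c+y)-y}{\beta^2}.
$$

*For the Bayesian posterior,*

$$
\frac{2\nu(1)-D_0}{kp}\ \longrightarrow\ \sqrt{ab}+\sqrt{ac}+\sqrt{bc}. \tag{6}
$$

*Sketch of Proof.* The staircase is nearly a $k\times e_*$ rectangle. Its partition function is an average of spherical integrals of a Wishart matrix, whose limits are known [16]. Convexity in $\beta$ allows us to differentiate the limit.

## 5 Discussion

**Mismatch between the two penalties.** Give all hidden layers a common width $d$, and suppose $r<\min(d_0,d_L)$. Theorem 3 shows that $\nu>\lambda$ exactly when $r<d<d_0+d_L-r-1$. The mismatch can therefore persist after the network is wide enough to represent every linear map. It can also be large. For $r=0$ and $a=b=1$, (6) gives $\nu(1)/\lambda\to(1+2\sqrt c)/c$. This ratio is $3$ at depth two, where $c=1$, and it is unbounded over networks of depth three.

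**Selection of $\beta$.** Cold posteriors, with $\beta>1$, often predict better in experiments with neural networks [18]. In the present model, cooling never improves the leading term of the risk. Warming can remove the leading cost of the redundant units, since the limit for $\gamma$ in Theorem 4 vanishes for

$$
\beta\le\frac{\sqrt{ab}}{c+\sqrt{ab}}.
$$

This range always includes $\beta=1/2$. The comparison is at a fixed $M_0$, so it is compatible with the optimality of $\beta=1$ on average over the prior.

**Scope.** The limit $n\to\infty$ is taken before the widths grow. Formula (3) holds for all widths, but we do not have a closed form when $k$ grows in proportion to them. The proofs use linear activations and the rotational invariance of the prior.

## Appendix A: Proof of Theorem 1

Write $\Delta(w)=M(w)-M_0$ and $H=\ker M_0\cong\mathbb R^{e_0}$. Let $B_l(w):H\to\mathbb R^{d_l}$ be the restriction of $W_l\cdots W_1$, with $B_0$ the inclusion. The derivative of $M$ along a vector field $\xi$ is $\partial_\xi M$. Constants may depend on the widths and on $M_0$.

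### A.1 Rank patterns

Call an integer sequence $\rho$ *admissible* if $e_0=\rho_0\ge\rho_1\ge\dots\ge\rho_L=0$ and $\rho_l\le e_l$ for all $l$. If $M(w)=M_0$, then $\rho_l=\operatorname{rank}B_l(w)$ is admissible. Indeed, $\ker(W_l\cdots W_1)\subset H$, so this product has rank $r+\rho_l\le d_l$.

For admissible $\rho$, define

$$
\alpha_i=e_l-\rho_l\quad\text{for }\rho_l<i\le\rho_{l-1},\qquad
|\alpha|=\sum_i\alpha_i=\sum_l(\rho_{l-1}-\rho_l)(e_l-\rho_l).
$$

**Lemma 2.** *Every admissible $\rho$ has $|\alpha|\ge|h|$. If equality holds, then $(\alpha_i+i)_i$ is a permutation of $(h_i+i)_i$. Equality holds for some admissible $\rho$.*

*Proof.* For $\rho_l<i\le\rho_{l-1}$, the numbers $\alpha_i+i-1$ form an initial segment of the $l$th list. So the $i$th smallest of all these numbers is at least $\sigma_i$. It is also at least $i-1$, since $\alpha\ge0$. As $\max(\sigma_i,i-1)=h_i+i-1$, the first two claims follow.

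For the last claim, let $m$ be the number of positive $h_i$. Then $\sigma_{m+1}\ge m$. Take the $m$ smallest entries of the merged sequence, with $c_l$ of them from list $l$, and put $\rho'_l=c_{l+1}+\dots+c_L$. The first unused entry of list $l$ is $e_l+c_l\ge m$, so $\rho'_l\le m-c_l\le e_l$. Also

$$
\sum_lc_l(e_l-\rho'_l)=\sum_{i\le m}(\sigma_i-i+1)=|h|. \tag{7}
$$

If $m=e_0$, take $\rho=\rho'$.

Otherwise $h_{m+1}=0$, so $\sigma_{m+1}=m$. Let $j\ge1$ be the first index with $e_j\le m$, and break ties so that the entry $m$ of list $j$ is unused. Then $c_l=0$ for $l<j$ and $c_j=m-e_j$, so $\rho'_j=e_j$. Set $\rho_l=\min(e_0,\dots,e_l)$ for $l\le j$ and $\rho_l=\rho'_l$ for $l\ge j$. The definitions agree at $j$ and give an admissible sequence. The terms with $l\le j$ vanish both in $|\alpha|$ and in (7), and the remaining terms coincide. ∎

**Lemma 3.** *For $t\ge1$, $\omega(t)\ge C^{-1}t^{-D/2}$.*

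*Proof.* Fix an admissible $\rho$ with $|\alpha|=|h|$, and choose the layers in order. For $l<L$, require $W_l$ to have rank $\rho_l$ on the range of $B_{l-1}$. This is a smooth condition of codimension $(\rho_{l-1}-\rho_l)(d_l-\rho_l)$. Require also that $W_l\cdots W_1$ have rank $r+\rho_l$. This condition is relatively open, and it can be met because $r+\rho_l\le d_l$.

Counting dimensions gives $\ker(W_{L-1}\cdots W_1)\subset H$. Thus $M(w)=M_0$ is a solvable linear condition on $W_L$, of codimension $d_L(r+\rho_{L-1})$. We obtain a nonempty submanifold of $\{M=M_0\}$ with codimension

$$
d_Lr+\sum_{l=1}^L(\rho_{l-1}-\rho_l)(d_l-\rho_l)=d_Lr+re_0+|\alpha|=D.
$$

The $t^{-1/2}$-neighborhood of a compact coordinate ball in it has prior mass at least $C^{-1}t^{-D/2}$. On this neighborhood $t\|\Delta\|^2$ is bounded. ∎

### A.2 Tightness

Let $\mathbb E_t$ denote expectation under $e^{-t\|\Delta\|^2/2}\pi/\omega(t)$, and put

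$$
g(t)=t\,\mathbb E_t\|\Delta\|^2=-2t\,\omega'(t)/\omega(t).
$$

**Lemma 4.** *We have $\sup_{t\ge1}\mathbb E_t\|w\|^4<\infty$ and $\sup_{t>0}g(t)<\infty$. Consequently, for some $K$,*

$$
\omega(s)/\omega(t)\le(t/s)^K\qquad(0<s\le t). \tag{8}
$$

*Proof.* For $t\le1$, $g(t)\le\mathbb E_\pi\|\Delta\|^2/\omega(1)$. Now let $t\ge1$. By Lemma 3, $\mathbb E_te^{t\|\Delta\|^2/2}=1/\omega(t)\le Ct^{D/2}$. Markov's inequality gives

$$
\mathbb E_t\|\Delta\|^j\le C_j\big(\log(2t)/t\big)^{j/2}\qquad(j>0). \tag{9}
$$

For a polynomial vector field $\xi=(\xi_1,\dots,\xi_L)$, integration by parts gives

$$
\mathbb E_t\operatorname{div}\xi=\mathbb E_t\big[\langle w,\xi\rangle+t\langle\Delta,\partial_\xi M\rangle\big]. \tag{10}
$$

Components that we do not specify are zero.

For $l<L$, consider the imbalance $\Gamma_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}$, as in [19]. Take $\xi_l=\Gamma_lW_l$ and $\xi_{l+1}=-W_{l+1}\Gamma_l$. Then $\partial_\xi M=0$, $\langle w,\xi\rangle=\|\Gamma_l\|^2$, and $\operatorname{div}\xi$ is a quadratic form. Hence $\mathbb E_t\|\Gamma_l\|^2\le C\,\mathbb E_t\|w\|^2$.

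If every $\Gamma_l$ vanishes, then $MM^\top=(W_LW_L^\top)^L$ and all layers have the same norm. In that case $M=0$ forces $w=0$. Homogeneity and compactness of the sphere give

$$
\|w\|^4\le C\Big(\sum_l\|\Gamma_l\|^2+\|M(w)\|^{4/L}\Big).
$$

With (9), this yields $\mathbb E_t\|w\|^4\le C(1+\mathbb E_t\|w\|^2)$. The first claim follows by Cauchy–Schwarz.

Next take $\xi_L=\Delta M_0^+W_L$ and $\xi_1=W_1(I-M_0^+M_0)$, where $M_0^+$ is the pseudoinverse. Then

$$
\partial_\xi M=\Delta+\Delta M_0^+\Delta,\qquad
\operatorname{div}\xi=d_1e_0+d_{L-1}\operatorname{tr}(\Delta M_0^+)+d_L\operatorname{tr}(MM_0^+).
$$

Thus (10) gives

$$
g(t)\le C\,\mathbb E_t\big[(1+\|w\|^2)(1+\|\Delta\|)\big]+Ct\,\mathbb E_t\|\Delta\|^3 .
$$

The right side is bounded, by (9) and the first claim. Integrating the bound on $g$ gives (8). ∎

### A.3 The structure of a limit point

Let $\Xi_t$ be the prior law of $(W,\sqrt t\,\Delta(W))$, divided by $\omega(t)$. By Lemma 4, the probability measures $e^{-\|\theta\|^2/2}\,\Xi_t(dw,d\theta)$, $t\ge1$, are tight. Take any weak limit along a sequence $t\to\infty$, and disintegrate it as

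$$
e^{-\|\theta\|^2/2}\,\Xi(dw,d\theta)=\kappa(dw)\,e^{-\|\theta\|^2/2}\,\Xi_w(d\theta).
$$

Here $\kappa$ is a probability measure on $\{M=M_0\}$, and $\int e^{-\|\theta\|^2/2}d\Xi_w=1$.

For a positive definite $e_0\times e_0$ matrix with lower triangular Cholesky factorization $Y=RR^\top$, put $\Phi_\alpha(Y)=\prod_iR_{ii}^{-\alpha_i}$.

**Lemma 5.** *For $\kappa$-almost every $w$, we have $\Xi_w=\mathrm{vol}_{\mathcal T_0}\otimes\Xi'_w$, where $\Xi'_w$ is a measure on corners. If $\alpha$ corresponds to the rank pattern of $w$, then for some $V_w\in O(e_0)$,*

$$
\int e^{-\operatorname{tr}(\zeta Y\zeta^\top)/2}\,\Xi'_w(d\zeta)=\Phi_\alpha(V_w^\top YV_w)\qquad\text{for all }Y\succ0. \tag{11}
$$

*Proof.* Let $\xi$ be a smooth vector field on an open set $\mathcal O$. For $f\in C_c^\infty(\mathcal O)$ and a smooth compactly supported $\psi(\theta)$, integration by parts under $\pi$ gives

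$$
\int\Big[f\,\langle\nabla\psi,\sqrt t\,\partial_\xi M\rangle+\big(\langle\nabla f,\xi\rangle+f\operatorname{div}\xi-f\langle w,\xi\rangle\big)\psi\Big]d\Xi_t=0. \tag{12}
$$

When passing to statements for almost every $w$, we use a countable dense family of functions $\psi$ and a basis of the constant matrices that appear.

*Step 1: translations.* For constant square matrices $X,X'$, take $\xi_L=t^{-1/2}XW_L$ and $\xi_1=t^{-1/2}W_1X'$. In the limit, (12) becomes

$$
\int f\,\langle\nabla\psi,\,XM_0+M_0X'\rangle\,d\Xi=0.
$$

The matrices $XM_0+M_0X'$ fill $\mathcal T_0$. So almost every $\Xi_w$ is invariant under translations by $\mathcal T_0$. This gives the product form, with $\int e^{-\|\zeta\|^2/2}d\Xi'_w=1$. If $e_0=0$, the proof is complete.

*Step 2: a field that vanishes on a rank stratum.* Fix an admissible $\rho$. Let $\mathcal O$ be the open set on which $s_{\rho_l}(B_l)>s_{\rho_l+1}(B_l)$ for all $l$. Here $s_i$ is the $i$th singular value, padded with zeros, and $s_0=\infty$.

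On $\mathcal O$, let $N_l$ be the projection of $H$ onto the right singular vectors of $B_l$ with index greater than $\rho_l$. Let $B_l^\dagger$ be the pseudoinverse of $B_l(I-N_l)$. Both are smooth in $w$, and $B_l^\dagger B_l=I-N_l$. The true parameters with rank pattern $\rho$ form the relatively closed set

$$
\mathcal S=\{w\in\mathcal O:\ M(w)=M_0,\ \ B_lN_l=0\text{ for all }l\}.
$$

Fix a layer $j$ and a constant linear map $X:H\to H$, and take

$$
\xi_j=B_jN_jXB_{j-1}^\dagger .
$$

This field vanishes on $\mathcal S$. Since $M_0$ vanishes on $H$, throughout $\mathcal O$ we have

$$
\partial_\xi M=\Delta\tilde A,\qquad \tilde A=N_jXB_{j-1}^\dagger W_{j-1}\cdots W_1 .
$$

The map $\tilde A$ sends $\mathbb R^{d_0}$ into $H$. Its restriction to $H$ is $A=N_jX(I-N_{j-1})$, so $\operatorname{tr}\tilde A=\operatorname{tr}A$.

To compute the divergence, use the identity $B_jN_j=(I-B_jB_j^\dagger)\,B_j\,N_j$. On $\mathcal S$, both $(I-B_jB_j^\dagger)B_j$ and $B_jN_j$ vanish, so only the derivative of the middle factor contributes. The derivative of $\xi_j$ with respect to $W_j$ there is

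$$
\delta\ \longmapsto\ (I-B_jB_j^\dagger)\;\delta\;B_{j-1}N_jXB_{j-1}^\dagger .
$$

Taking its trace gives $\operatorname{div}\xi=(d_j-\rho_j)\operatorname{tr}A$ on $\mathcal S$.

*Step 3: restriction to the stratum.* For this field, $\sqrt t\,\partial_\xi M=\theta\tilde A$. The integrand in (12) is then continuous, compactly supported and independent of $t$. Hence (12) holds for $\Xi$.

Fix $f_0\in C_c^\infty(\mathcal O)$. Let $\mathcal S_0$ be the intersection of $\mathcal S$ with a compact neighborhood of $\operatorname{supp}f_0$ in $\mathcal O$. Choose smooth cutoffs $0\le\chi_\epsilon\le1$ that equal one near $\mathcal S_0$, vanish outside its $\epsilon$-neighborhood, and satisfy $\|\nabla\chi_\epsilon\|\le C/\epsilon$.

The field $\xi$ is locally Lipschitz and vanishes on $\mathcal S_0$. So $\langle\nabla\chi_\epsilon,\xi\rangle$ is uniformly bounded and tends to zero pointwise. Take $f=f_0\chi_\epsilon$ and apply dominated convergence. Since $f_0$ is arbitrary, for almost every $w\in\mathcal S$,

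$$
\int\big[\langle\nabla\psi(\theta),\theta\tilde A\rangle+(d_j-\rho_j)(\operatorname{tr}A)\,\psi(\theta)\big]\,\Xi_w(d\theta)=0 .
$$

The linear field $\theta\mapsto\theta\tilde A$ has divergence $d_L\operatorname{tr}A$. Its corner is $\zeta A$, where $\zeta$ is the corner of $\theta$, and this contributes $e_L\operatorname{tr}A$. Its divergence along $\mathcal T_0$ is therefore $r\operatorname{tr}A$. Taking $\psi$ of product form and integrating by parts along $\mathcal T_0$, we get

$$
\int\big[\langle\nabla\psi_1(\zeta),\zeta A\rangle+(e_j-\rho_j)(\operatorname{tr}A)\,\psi_1(\zeta)\big]\,\Xi'_w(d\zeta)=0 \tag{13}
$$

for every smooth compactly supported $\psi_1$.

*Step 4: triangular scaling.* Fix such a $w$. Choose an orthonormal basis $(v_i)$ of $H$ with $\ker B_l=\operatorname{span}(v_i:i>\rho_l)$ for all $l$. These are the columns of $V_w$.

For $i'\ge i$, let $j$ satisfy $\rho_j<i\le\rho_{j-1}$. Then $A=v_{i'}v_i^\top$ satisfies $A=N_jA(I-N_{j-1})$, so (13) applies with $e_j-\rho_j=\alpha_i$. By linearity, (13) holds for every $A$ that is lower triangular in this basis, with coefficient $\sum_i\alpha_iA_{ii}$. Apply it to $\zeta\mapsto\psi_1(\zeta e^{sA})$ and solve the resulting differential equation in $s$:

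$$
\int\psi_1(\zeta e^{A})\,d\Xi'_w=e^{-\sum_i\alpha_iA_{ii}}\int\psi_1\,d\Xi'_w .
$$

This is an identity of Radon measures, so it extends to $\psi_1=e^{-\|\zeta\|^2/2}$. Every lower triangular matrix with positive diagonal has the form $e^A$, and (11) follows. ∎

### A.4 Identification of the limit

Let $\mu=\int\Xi_w\,\kappa(dw)$. By (8), $\int e^{-\epsilon\|\theta\|^2}d\Xi_t$ is bounded in $t$ for every $\epsilon>0$. This controls the tails. Hence $\int\psi\,d\Xi_t\to\int\psi\,d\mu$ along the chosen sequence, for every $\psi$ in Theorem 1.

Put $\mathcal D(w)=D_0+|\alpha|$. This is an integer, and $\mathcal D\ge D$ by Lemma 2. Lemma 5 gives

$$
\omega(st)/\omega(t)\ \longrightarrow\ \mathbb E_\kappa\,s^{-\mathcal D/2}\qquad(s>0).
$$

The derivatives in $s$ converge as well, because they are integrals of $\|\theta\|^{2j}e^{-s\|\theta\|^2/2}$. Along the sequence, therefore,

$$
g(t)\to\mathbb E_\kappa\mathcal D,\qquad t\,g'(t)\to-\tfrac12\operatorname{Var}_\kappa\mathcal D . \tag{14}
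$$

Every sequence $t\to\infty$ has a subsequence of this kind, so $\liminf g\ge D$. A strict inequality would contradict Lemma 3. Thus $\liminf g=D$.

Suppose that $\limsup g>D$, and choose a non-integer $u$ strictly between the two. There are $t_m\to\infty$ with $g(t_m)=u$ and $g'(t_m)\ge0$. Applying (14) to a subsequence gives an integer-valued random variable with mean $u$ and variance zero, which is impossible.

So $g(t)\to D$, which gives $\omega(t)=t^{-D/2+o(1)}$. By (14), every limit point has $|\alpha|=|h|$ for $\kappa$-almost every $w$.

Write $\mu=\mathrm{vol}_{\mathcal T_0}\otimes\mu'$. Rotations of the last $e_0$ input coordinates and of the last $e_L$ output coordinates preserve both $\pi$ and $M_0$. Hence $\mu'$ is invariant under $\zeta\mapsto U\zeta V^\top$.

We now use the symmetry of spherical functions [20, Theorem XIV.3.1]. In our notation it states that, for Haar $V\in O(e_0)$, the function $\mathbb E_V\Phi_\alpha(V^\top YV)$ depends on $\alpha$ only through the multiset $\{\alpha_i+i\}$. Together with Lemmas 2 and 5, this gives

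$$
\int e^{-\operatorname{tr}(\zeta Y\zeta^\top)/2}\,\mu'(d\zeta)=\mathbb E_V\,\Phi_h(V^\top YV).
$$

The measure $\mathbb E\,\mathrm{vol}_{U\mathcal F_hV^\top}$ has the same transform. Indeed, right multiplication by a Cholesky factor $R$ preserves $\mathcal F_h$ and has Jacobian $\prod_iR_{ii}^{h_i}$.

By uniqueness of Laplace transforms, the two measures have the same image under $\zeta\mapsto\zeta^\top\zeta$. Both are invariant under $O(e_L)$, which acts transitively on each fiber of this map. They are therefore equal. Every limit point gives $\mu=\mathbb E\,\mathrm{vol}_{T^\circ}$, and Theorem 1 follows. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

Let $\theta=\sqrt n\,(M(w)-M_0)$, and let $\mu_n$ be its prior law divided by $\omega(n)$. Then

$$
n\big(L_E(w,S)-L_E(w_0,S)\big)=\tfrac12\|\theta\hat\Sigma^{1/2}\|^2-\langle\theta\hat\Sigma^{1/2},G_n\rangle,\qquad
n\big(L_P(w)-L_P(w_0)\big)=\tfrac12\|\theta\Sigma^{1/2}\|^2. \tag{15}
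$$

All claims concern the law at each $n$, so we may replace $G_n$ by one Gaussian matrix $G$ independent of the inputs. Brackets $[\,\cdot\,]_n$ denote posterior expectation.

*The limiting posterior.* Almost surely, $\hat\Sigma\to\Sigma$. For any polynomial $q$, the functions

$$
q(\theta)\exp\Big(\beta\langle\theta\hat\Sigma^{1/2},G\rangle-\tfrac\beta2\|\theta\hat\Sigma^{1/2}\|^2\Big)
$$

then converge locally uniformly under a common Gaussian envelope. Apply Theorem 1 and (8), and change variables to $\eta=\theta\Sigma^{1/2}$. The $\mu_n$-integrals converge to

$$
c_\Sigma\iint q(\eta\Sigma^{-1/2})\,e^{\beta\langle\eta,G\rangle-\beta\|\eta\|^2/2}\,\mathrm{vol}_T(d\eta)\,Q(dT).
$$

For $q=1$, this equals $c_\Sigma\beta^{-D/2}\Psi_\beta(G)$. Theorem 1 also gives $\omega(n\beta)/\omega(n)\to\beta^{-D/2}$. This proves Proposition 1.

For general $q$, we find that the posterior moments of $\eta$ converge almost surely to those of the following law:

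$$
T\sim P(\cdot\,|\,G)\ \text{ as in (2)},\qquad \eta\mid T,G\ \sim\ \mathcal N(\Pi_TG,\ \Pi_T/\beta). \tag{16}
$$

*Uniform integrability.* Let $s_-$ and $s_+$ be the extreme eigenvalues of $\hat\Sigma$, and put $F=\frac\beta2\|\theta\hat\Sigma^{1/2}-G\|^2$. The posterior is proportional to $e^{-F}\mu_n$, and

$$
\tfrac\beta4s_-\|\theta\|^2-\tfrac\beta2\|G\|^2\ \le\ F\ \le\ \beta s_+\|\theta\|^2+\beta\|G\|^2 .
$$

By Jensen's inequality and (8),

$$
e^{[F]_n/2}\le\frac{\int e^{-F/2}d\mu_n}{\int e^{-F}d\mu_n}
\le e^{5\beta\|G\|^2/4}\,\frac{\omega(n\beta s_-/4)}{\omega(2n\beta s_+)}
\le e^{5\beta\|G\|^2/4}\Big(\frac{8s_+}{s_-}\Big)^K .
$$

It follows that

$$
[\|\theta\|^2]_n\le C_\beta\,s_-^{-1}\big(1+\|G\|^2+\log(s_+/s_-)\big).
$$

For a Gaussian sample covariance in fixed dimension, each moment of $s_+$ and of $1/s_-$ is bounded for large $n$. So the posterior averages of both expressions in (15) are uniformly integrable for large $n$, as is $\|[\eta]_n\|^2$.

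*The singular fluctuation.* We have $\mathbb EL_E(w_0,S)=L_P(w_0)$. Subtracting the two expressions in (15) and using (16) gives

$$
n\,\overline{\mathrm{gen}}\ \longrightarrow\ \mathbb E\langle\eta,G\rangle=\mathbb E\|\Pi_TG\|^2 .
$$

This is the first equality in (3). The second follows by differentiating under the expectation, which is justified by $\|\Pi_TG\|\le\|G\|$.

For the third, apply Lemma 1 to the Gibbs algorithm (2). Under the product law, $\mathbb E\|\Pi_TG\|^2=\dim T=2\lambda$. Therefore

$$
I_{\rm SKL}(T;G)=\tfrac\beta2(2\nu-2\lambda).
$$

*The posterior mean.* Let $\bar\eta(G)=\mathbb E[\eta\mid G]$ under (16). By (15), $\gamma=\frac12\mathbb E\|\bar\eta\|^2$. The derivative of $\bar\eta$ in $G$ is $\beta\operatorname{Cov}(\eta\mid G)$, which has polynomial growth. Gaussian integration by parts gives

$$
2\nu=\mathbb E\langle\bar\eta,G\rangle=\beta\,\mathbb E\operatorname{tr}\operatorname{Cov}(\eta\mid G).
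$$

Also, $\mathbb E\|\eta\|^2=2\nu+2\lambda/\beta$ by (16). Hence $\gamma=\nu+\lambda/\beta-\nu/\beta$, which is (4). ∎

## Appendix C: Proof of Theorem 3

By (3) and dominated convergence, $\nu(0+)=\lambda$ and

$$
\nu'(\beta)=\tfrac14\,\mathbb E\operatorname{Var}\big(\|\Pi_TG\|^2\,\big|\,G\big).
$$

Two distinct subspaces give different values of $\|\Pi_TG\|^2$ for almost every $G$. The law (2) is equivalent to $Q$. By Fubini's theorem, $\nu'>0$ everywhere unless $Q$ is a point mass. If $Q$ is a point mass, then $\nu\equiv\lambda$.

Now $Q$ is a point mass exactly when $\mathcal F_h$ is invariant under $O(e_L)\times O(e_0)$. Permutation matrices can move any entry to any other, so this happens exactly when the staircase is empty or full.

The staircase is empty if and only if $k=0$. For $k\ge1$, it is full if and only if $\sigma_{e_0}=e_L+e_0-1$. This says that no hidden list contains a smaller entry, that is, $e_l\ge e_0+e_L-1$ for $0<l<L$. These are the two cases in the theorem, and the claims about $\gamma$ follow from (4).

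As $\beta\to\infty$, dominated convergence gives

$$
2\nu(\beta)\to\mathbb E\max_{T\in\operatorname{supp}Q}\|\Pi_TG\|^2.
$$

Every matrix in $\mathcal F_h$ has rank at most $\min(\sigma_1,e_0)=k$. Conversely, $h_i\ge k-i+1$, so $\mathcal F_h$ contains all matrices supported on the antidiagonal of its first $k\times k$ block. Its rotations therefore fill the set of corners of rank at most $k$.

It follows that the union of the subspaces in $\operatorname{supp}Q$ consists of all matrices whose corner, taken relative to $M_0\Sigma^{1/2}$, has rank at most $k$. The Eckart–Young theorem gives $\nu(\infty)=\nu_{\rm ML}$. ∎

## Appendix D: Proof of Theorem 4

In this appendix $G$ is the Gaussian corner, of size $e_L\times e_0$. By (3), $\nu(\beta)-D_0/2=f_p'(\beta)$, where

$$
f_p(\beta)=\mathbb E_G\log\mathbb E_{U,V}\exp\Big(\tfrac\beta2\|\Pi_{\mathcal F_h}(U^\top GV)\|^2\Big).
$$

The function $f_p$ is convex in $\beta$, and it increases when the staircase is enlarged.

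*Reduction to a rectangle.* Let $e'$ be the smallest $e_l$ with $l\ge1$, excluding the bottleneck. For large $p$, we have $h_i=k$ when $i\le e'-k+1$. When $i\ge e'+k$, the merged sequence has at least $(i-k)+(i-e')\ge i$ entries below $i$, so $h_i=0$.

Since $e_*=\min(e_0,e')$, the staircase lies between two rectangles of height $k$ and width $e_*+O(k)$. This proves the limit for $\lambda$. To find the limit of $f_p/p$, it suffices to treat a $k\times q$ rectangle with $q/p\to c$.

*Spherical integrals.* We use [16, Theorem 6] in the following form. Let $A_m$ be real symmetric $m\times m$ matrices whose spectral distributions converge to a compactly supported law. Suppose that their extreme eigenvalues converge to the endpoints of its support. Let $x_+$ be the upper endpoint, $z_*$ the limit of the Stieltjes transform at $x_+$ from the right, and $\mathcal R$ the R-transform. For a uniform unit vector $u$ and $z\ge0$,

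$$
\frac1m\log\mathbb E\,e^{mz\,u^\top A_mu/2}\to\frac12\int_0^zv(s)\,ds,\qquad
v(s)=\begin{cases}\mathcal R(s),&s\le z_*,\\ x_+-1/s,&s\ge z_*.\end{cases}
$$

The matrices $GG^\top/e_L$ satisfy the hypotheses almost surely. Their limit is the Marchenko–Pastur law, with

$$
\mathcal R(s)=\frac{a/b}{1-s},\qquad x_+=\big(1+\sqrt{a/b}\big)^2,\qquad z_*=\frac{\sqrt b}{\sqrt a+\sqrt b}.
$$

Hence $\frac1p\log\mathbb E_u\,e^{z\,u^\top GG^\top u/2}\to J(z)$, where $J(0)=0$ and

$$
2zJ'(z)=\begin{cases}az/(1-z),&z\le z_*,\\ (\sqrt a+\sqrt b)^2z-b,&z\ge z_*.\end{cases} \tag{17}
$$

By interlacing, the same limit holds for every sequence of compressions of $GG^\top$ to subspaces of codimension at most $k$. It therefore holds uniformly over these compressions. Conditioning successively on the vectors of a Haar orthonormal frame $u_1,\dots,u_k$ gives

$$
\frac1p\log\mathbb E_U\exp\Big(\frac12\sum_{i\le k}z_i\,u_i^\top GG^\top u_i\Big)\ \longrightarrow\ \sum_{i\le k}J(z_i). \tag{18}
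$$

This additivity is also a special case of [17]. The convergence is uniform on compact sets of $z\ge0$, because the functions on the left are uniformly Lipschitz.

*The case $c<a$.* Let $U_k$ and $V_q$ be the first $k$ columns of $U$ and the first $q$ columns of $V$. Write $U_k^\top G=Y^{1/2}O$, where $Y=U_k^\top GG^\top U_k$ and $O$ has orthonormal rows. Then

$$
\|U_k^\top GV_q\|^2=\operatorname{tr}(YB),\qquad B=OV_qV_q^\top O^\top .
$$

The matrix $B$ is independent of $(U_k,G)$ and has a matrix beta law. Its eigenvalues have density on $(0,1)^k$ proportional to

$$
\prod_i\tau_i^{(q-k-1)/2}(1-\tau_i)^{(e_0-q-k-1)/2}\prod_{i<j}|\tau_i-\tau_j| .
$$

Absorb the eigenvectors of $B$ into $U_k$. By (18) and Laplace's principle in the fixed dimension $k$, the log partition function divided by $kp$ converges almost surely to

$$
\phi(\beta)=\max_{0<\tau<1}\Big[J(\beta\tau)+\frac c2\log\frac{a\tau}{c}+\frac{a-c}2\log\frac{a(1-\tau)}{a-c}\Big]. \tag{19}
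$$

The log partition function lies between $0$ and $\beta k\|G\|_{\rm op}^2/2$. Since $\|G\|_{\rm op}^2/p$ is uniformly integrable, $f_p/(kp)\to\phi$.

At a maximizer of (19), put $z=\beta\tau$ and $y=2zJ'(z)$. Stationarity gives $\tau=(c+y)/(a+y)$. Inverting (17) gives

$$
z=\frac y{a+y}\quad(y\le\sqrt{ab}),\qquad z=\frac{b+y}{(\sqrt a+\sqrt b)^2}\quad(y\ge\sqrt{ab}).
$$

Thus $\beta=z/\tau$ is equation (5).

The right side of (5) is continuous and increases strictly from $0$ to $\infty$. Indeed, $y/(c+y)$ is increasing, and so is $(a+y)(b+y)/y$ for $y\ge\sqrt{ab}$. The maximizer is therefore unique, and

$$
\phi'(\beta)=\tau J'(\beta\tau)=\frac y{2\beta}.
$$

*The case $c=a$.* The rectangle with $q=e_0$ has $B=I$, so $\limsup f_p/(kp)\le J(\beta)$. For $c'<a$, use a narrower rectangle and take $\tau=c'/a$ in (19). This gives $\liminf f_p/(kp)\ge J(\beta c'/a)$. Letting $c'\uparrow a$ shows that the limit is $\phi=J$. By (17), $y=2\beta\phi'(\beta)$ again solves (5).

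*Conclusion.* Convex functions that converge to a differentiable limit have convergent derivatives. Hence $(2\nu-D_0)/(kp)\to y/\beta$, and (4) gives the limit for $\gamma$.

Finally, $y=\sqrt{ab}+\sqrt{ac}+\sqrt{bc}$ satisfies

$$
a+y=(\sqrt a+\sqrt b)(\sqrt a+\sqrt c),\quad b+y=(\sqrt a+\sqrt b)(\sqrt b+\sqrt c),\quad c+y=(\sqrt a+\sqrt c)(\sqrt b+\sqrt c).
$$

It therefore solves (5) at $\beta=1$, which proves (6). ∎
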